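# A Short Convergence Proof for Primal-Dual Constrained Diffusers

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Diffusers enforce expectation constraints by coupling Langevin sampling with ascent on Lagrange multipliers. Their main theorem, due to Zhang, Zhao, Papachristodoulou and Umenberger, asserts convergence of this iteration to a local saddle point. This paper gives a short, self-contained proof based on two scalar recursions. With Lipschitz gradients and two-time-scale step sizes, we show that the iteration converges if and only if its multipliers are bounded and its second moments are uniformly integrable. The limit is a global saddle point, even for nonconvex constraints and non-unique multipliers. The proof uses no stochastic approximation theorem, ergodic theorem, log-Sobolev inequality or duality theorem.

## 1 Introduction

Diffusion planners generate trajectories by noisy steps along a score function. To make these trajectories safe without retraining, Zhang et al. [1] add weighted constraint gradients to the score and adjust the weights by dual ascent. Theorem 4.1 of [1] states that, under mild conditions, this scheme converges almost surely to a local saddle point of the Lagrangian.

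The difficulty is that the sampler takes one biased step toward a nonconvex target, after which the target moves. The analysis in [1] builds on stochastic approximation [2] and its extension to probability measures [3]. A proof by that route compares the iterates with continuous-time flows and uses ergodicity of the diffusion with frozen multiplier. It then studies a projected differential equation and transfers the conclusions back through a limit-set theorem.

In this work, we argue on one step at a time. We define the dual function by minimizing only over distributions with a fixed bound on the second moment. This makes it finite and Lipschitz automatically, so we never need to know how the target depends on the multiplier. Our contributions are:

- We prove last-iterate convergence to a global saddle point, using only the textbook facts listed in Section 2.
- We use a stability hypothesis that is also necessary, and we give conditions on the data that imply it.
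- We show that the same proof gives almost sure convergence when the dual update is noisy.

## 2 Background

### 2.1 Tilted Distributions

Let $p=e^{-f}$ be a probability density on $\mathbb R^d$ and let $g:\mathbb R^d\to\mathbb R^m$, where $f$ and $g$ are $C^1$ and grow at most quadratically. Write $\mathcal P_2$ for the distributions with finite second moment, and set
$$U_\lambda=f+\lambda^{\mathsf T}g,\qquad L(q,\lambda)=\mathrm{KL}(q\|p)+\lambda^{\mathsf T}\mathbb E_q g=\int q\log q+\mathbb E_qU_\lambda .$$

**The Gibbs formula** describes the minimum of the Lagrangian $L$. Let $Z(\lambda)=\int e^{-U_\lambda}\in(0,\infty]$, and let $\pi_\lambda=e^{-U_\lambda}/Z(\lambda)$ when $Z(\lambda)$ is finite. Then
$$\inf_{q\in\mathcal P_2}L(q,\lambda)=-\log Z(\lambda),\qquad L(q,\lambda)=\mathrm{KL}(q\|\pi_\lambda)-\log Z(\lambda)\quad\text{if }Z(\lambda)<\infty. \tag{1}$$
The second identity is a rearrangement. The first follows from it and from testing with the normalized restrictions of $e^{-U_\lambda}$ to large balls.

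**The Fisher information** of a positive $C^1$ density $q$ is $I(q,\lambda)=\int|\nabla\log q+\nabla U_\lambda|^2q$. It is defined even if $Z(\lambda)=\infty$.

### 2.2 Compactness

**Wasserstein compactness** [4, Sections 7.1 and 9.4]. A family in $\mathcal P_2$ is relatively compact for the 2-Wasserstein metric $W_2$ exactly when it has uniformly integrable second moments. This means that $\sup_q\int_{|x|>r}|x|^2\,dq\to0$ as $r\to\infty$. Integrals of continuous functions of at most quadratic growth are $W_2$-continuous. The functional $\mathrm{KL}(\cdot\|p)$ is lower semicontinuous, and it is convex along mixtures.

**Sobolev and Rellich embeddings** [5, Chapters 8 and 9]. A bounded sequence in $W^{1,2}(\mathbb R^d)$ is bounded in $L^{2+2/d}(\mathbb R^d)$. It also has a subsequence that converges in $L^2$ on every ball.

## 3 Problem Statement

The constrained sampling problem is
$$\min_{q\in\mathcal P_2}\ \mathrm{KL}(q\|p)\quad\text{s.t.}\quad\mathbb E_q g\le0. \tag{2}$$
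Neither $f$ nor $g$ is assumed convex. With primal step sizes $\beta_k>0$ and dual step sizes $\eta_k>0$, our standing assumptions are:

- **(A1)** The gradients $\nabla f,\nabla g_1,\dots,\nabla g_m$ are Lipschitz.
- **(A2)** $\beta_k\to0$, $\ \eta_k/\beta_k\to0$ and $\sum_k\eta_k=\infty$.

*Remark 1.* The statement in [1] does not list its "mild conditions", and the appendix containing its proof was not available to us. We read them as the usual requirements of the theory that [1] cites: smoothness, separated time scales and stability. Our comparison of methods rests on the same citations. Assumption (A2) is weaker than the two-time-scale Robbins–Monro conditions, which also require square summability. Our stability hypothesis follows from any conditions that give convergence in the metric used in [1].

## 4 Convergence of Primal-Dual Methods

**Definition 4.1.** A pair $(q^*,\lambda^*)\in\mathcal P_2\times\mathbb R^m_+$ is a *global saddle point* if
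$$L(q,\lambda^*)\ge L(q^*,\lambda^*)\ge L(q^*,\lambda)\qquad\text{for all }q\in\mathcal P_2,\ \lambda\ge0.$$

A local saddle point in the sense of [1] requires this only for $q$ in a $W_2$-ball around $q^*$.

We count iterations forward, whereas [1] counts down from $T$. Start from $x_0\sim q_0\in\mathcal P_2$ and $\lambda_0\ge0$. With independent standard Gaussians $z_k$, independent of $x_0$, the updates are
$$x_{k+1}=x_k-\frac{\beta_k}{2}\nabla U_{\lambda_k}(x_k)+\sqrt{\beta_k}\,z_k, \tag{3}$$
$$\lambda_{k+1}=[\lambda_k+\eta_kG_k]_+,\qquad G_k=\mathbb E_{q_k}g,\quad q_k=\mathrm{Law}(x_k). \tag{4}$$
We call the iteration *stable* if $(\lambda_k)$ is bounded and $(q_k)$ has uniformly integrable second moments.

**Theorem 4.1.** *Assume (A1) and (A2). If the iteration (3)–(4) is stable, there is a global saddle point $(q^*,\lambda^*)$ such that*
$$\lambda_k\to\lambda^*,\qquad W_2(q_k,q^*)\to0,\qquad \mathrm{KL}(q_k\|q^*)\to0.$$
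*Moreover, $q^*=\pi_{\lambda^*}$ is the unique solution of (2). Conversely, if $(q_k,\lambda_k)$ converges in $(\mathcal P_2,W_2)\times\mathbb R^m$, the iteration is stable.*

Appendix A contains the complete proof. Its first recursion shows that $q_k$ nearly minimizes $L(\cdot,\lambda_k)$: until it does, a primal step gains order $\beta_k$, while the errors have order $\beta_k^2+\eta_k$. Its second recursion treats (4) as approximate supergradient ascent on the dual function.

Since (4) uses an exact expectation, the sequence $(q_k,\lambda_k)$ is deterministic. The convergence therefore holds surely, and in particular almost surely.

## 5 Stability and Implementation

The two results of this section supplement Theorem 4.1 and are not used in its proof. They are proved in Appendix B.

### 5.1 Conditions for Stability

Stability is not automatic, even for strongly convex, strictly feasible problems with Robbins–Monro step sizes. Take $p=\mathcal N(0,1)$, $g(x)=x^2-\frac12$ and any $\kappa\in(0,1]$. Let
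$$\beta_k=2\kappa(k+1)^{-2/3},\qquad\eta_k=\kappa/(k+1),\qquad\lambda_0=2/\kappa,\qquad q_0=\mathcal N(0,3/\kappa^2).$$
The second moments satisfy $v_{k+1}=\big(1-\frac{\beta_k}{2}(1+2\lambda_k)\big)^2v_k+\beta_k$. If $\lambda_k\ge2(k+1)/\kappa$ and $v_k\ge3(k+1)/\kappa^2$, then $v_{k+1}\ge9v_k$ and $\lambda_{k+1}\ge\lambda_k+2/\kappa$. Both sequences therefore diverge, by induction.

**Proposition 5.1.** *Assume (A1), (A2) and $\mathbb E|x_0|^4<\infty$. Suppose that for some $a,b,\rho>0$,*
$$x^{\mathsf T}\nabla U_\lambda(x)\ge a|x|^2-b\qquad\text{for all }x\text{ and all }\lambda\ge0\text{ with }|\lambda|\le\rho. \tag{5}$$
*Then the iteration is stable in each of the following cases.*

*(a) $|\lambda_k|\le\rho$ for all $k$.*

*(b) $\lambda_0=0$, some $q^\dagger\in\mathcal P_2$ satisfies $\mathbb E_{q^\dagger}g_i\le-\sigma<0$ for every $i$,*
$$\rho\ge1+\big(2+\mathrm{KL}(q_0\|p)+\mathrm{KL}(q^\dagger\|p)\big)/\sigma,$$
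*and $\sup_k\beta_k$ and $\sup_k\eta_k/\beta_k$ are below a positive threshold that depends only on these data.*

For example, if $f$ satisfies the inequality in (5) and $\nabla g$ is bounded, then (5) holds for every $\rho$, with suitable $a,b$.

### 5.2 Noisy Dual Updates

Let $(\mathcal F_k)$ be a filtration independent of $(x_0,z_0,z_1,\dots)$. Replace $G_k$ in (4) by $G_k+\xi_k$, where $\xi_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[\xi_k\mid\mathcal F_k]=0$ and $\mathbb E[|\xi_k|^2\mid\mathcal F_k]\le\nu^2$. Now $q_k$ denotes the conditional law of $x_k$ given $\mathcal F_k$.

**Proposition 5.2.** *Assume (A1), (A2) and $\sum_k\eta_k^2<\infty$. Then the conclusions of Theorem 4.1 hold almost surely on the event that the iteration is stable.*

## 6 Related Work

**Constrained Sampling** The iteration (3)–(4) goes back to Liu, Tong and Liu [6]. Their continuous-time analysis already follows the divergence from the current tilted distribution. Chamon, Karimi and Korba [7] prove averaged discrete-time bounds for convex potentials, and treat a modified algorithm under a log-Sobolev inequality. Hadou, Uslu and Ribeiro [8] place dual ascent inside a reverse diffusion with multiplier-dependent scores, and obtain convergence to a neighborhood of the optimum. These results do not give exact last-iterate convergence of (3)–(4) for nonconvex data, which is the assertion of [1].

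**Langevin Dynamics** Lemma A.1 is the interpolation estimate of Vempala and Wibisono [9], and we reprove it for completeness. Balasubramanian et al. [10] combine it with lower semicontinuity of the Fisher information to prove weak convergence of averaged laws for a fixed target. Theirs is the closest precedent for our primal step. Lemma A.2 uses the standard compactness argument for square roots of densities. It gives convergence in relative entropy, which lets us control the last iterate.

**Stochastic Approximation** Multiple time scales are treated in [2], and Chow et al. [11] use them to reach local saddle points in constrained reinforcement learning. Karimi, Hsieh and Krause [12] develop asymptotic pseudotrajectories for Langevin schemes. We keep the separation of step sizes from this literature but use none of its convergence theorems. Our dual estimate (9) is the classical approximate subgradient inequality; see [13] for saddle-point problems and [7] for sampling.

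## 7 Conclusions

We proved convergence of primal-dual Constrained Diffusers from one recursion for a primal gap and one for a dual distance. Restricting the dual function to a moment ball removes the need to control the moving target. Convexity along mixtures makes the limit globally optimal. The argument gives no rate, and it does not cover step sizes of equal order or dual updates computed from the chain's own single sample.

## Appendix A: Proof of Theorem 4.1

### A.1 Two Lemmas for a Fixed Multiplier

In this subsection $U=U_\lambda$, and $\ell$ is a Lipschitz constant of $\nabla U$.

**Lemma A.1.** *Let $x\sim q\in\mathcal P_2$, let $z$ be an independent standard Gaussian, and let $q^t$ be the law of $X_t=x-\frac t2\nabla U(x)+\sqrt t\,z$. For $0\le s\le\beta\le1$,*
$$L(q^\beta,\lambda)\le L(q^s,\lambda)-\frac14\int_s^\beta I(q^t,\lambda)\,dt+C\beta^2,$$
*where $C$ depends only on $f$, $g$, $d$ and upper bounds for $|\lambda|$ and $\mathbb E|x|^2$.*

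*Proof.* For $t>0$, the density $q^t$ is a smooth, positive mixture of Gaussians. Put
$$w_t=\nabla\log q^t+\nabla U,\qquad e_t(y)=\mathbb E[\nabla U(X_t)-\nabla U(x)\mid X_t=y].$$
Jensen's inequality gives $\int|e_t|^2q^t\le\ell^2\,\mathbb E|X_t-x|^2\le Ct$. Differentiating the Gaussian kernel gives $\partial_tq^t=\frac12\operatorname{div}\big(q^t(w_t-e_t)\big)$. For $s>0$, multiply by $\log q^t+U$ and integrate by parts:
$$L(q^\beta,\lambda)-L(q^s,\lambda)=-\frac12\int_s^\beta\!\!\int w_t^{\mathsf T}(w_t-e_t)\,q^t\,dt\le\frac14\int_s^\beta\big(Ct-I(q^t,\lambda)\big)\,dt .$$

To justify the integration by parts, insert a smooth, compactly supported cutoff $\chi(y/r)$ with $\chi=1$ on the unit ball. Uniformly for $t\in[s,\beta]$, the density $q^t$ is bounded above by a constant and below by a multiple of a Gaussian. Hence $|\log q^t+U|\le C_s(1+|y|^2)$. Also $\nabla\log q^t(y)=-t^{-1/2}\mathbb E[z\mid X_t=y]$, so $w_t$ is bounded in $L^2(q^t)$. The term containing $\nabla\chi$ is then $O\big(\int_{|y|\ge r}|y|\,|w_t-e_t|\,q^t\big)$, which tends to $0$ boundedly in $t$ as $r\to\infty$.

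For the case $s=0$, let $s\downarrow0$. The map $\mathrm{id}-\frac s2\nabla U$ is bi-Lipschitz with Jacobian at least $(1-s\ell/2)^d$, and convolution does not increase $\int q\log q$. Thus $\int q^s\log q^s\le\int q\log q+O(s)$, while $\mathbb E\,U(X_s)\to\mathbb E\,U(x)$. ∎

**Lemma A.2.** *Let $q_n$ be positive $C^1$ densities with uniformly integrable second moments. If $I(q_n,\lambda)\to0$, then $Z(\lambda)<\infty$ and $\mathrm{KL}(q_n\|\pi_\lambda)\to0$.*

*Proof.* It suffices to prove this along a subsequence of any given subsequence. With $u_n=\sqrt{q_n}$ we have
$$I(q_n,\lambda)=\|2\nabla u_n+u_n\nabla U\|_{L^2}^2 .$$
Since $\|u_n\nabla U\|_{L^2}$ is bounded, $(u_n)$ is bounded in $W^{1,2}$. By Rellich's theorem and tightness, a subsequence converges in $L^2(\mathbb R^d)$ to some $u$ of norm one. The limit satisfies $2\nabla u+u\nabla U=0$ weakly, so $e^{U/2}u$ is constant. Therefore $Z(\lambda)<\infty$, $u^2=\pi_\lambda$, and $q_n\to\pi_\lambda$ in $L^1$.

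Let $X_n\sim q_n$ and $Y_n=\log^+(q_n/\pi_\lambda)(X_n)$. For $\varepsilon>0$,
$$\mathbb P(Y_n>\varepsilon)\le\frac{\|q_n-\pi_\lambda\|_{L^1}}{1-e^{-\varepsilon}}\to0,\qquad Y_n\le\log^+q_n(X_n)+C(1+|X_n|^2).$$
The upper bound on $Y_n$ is uniformly integrable, because $\mathbb E\,q_n(X_n)^{1/d}=\int u_n^{2+2/d}$ is bounded by the Sobolev embedding. Hence $\mathrm{KL}(q_n\|\pi_\lambda)\le\mathbb E\,Y_n\to0$. ∎

### A.2 The Coupled Iteration

The converse in Theorem 4.1 holds because a convergent sequence is relatively compact. Now assume stability. After discarding finitely many steps, we may assume that $\beta_k\le1$ and that each $q_k$ has a bounded density, so that $L(q_k,\lambda)$ is finite.

Choose $\rho\ge\sup_k|\lambda_k|$ and $R\ge1+\sup_k\mathbb E_{q_k}|x|^2$, and define
$$\Lambda=\{\lambda\ge0:|\lambda|\le\rho\},\qquad\mathcal Q=\{q:\mathbb E_q|x|^2\le R\},\qquad B=\sup_{q\in\mathcal Q}|\mathbb E_qg|<\infty,$$
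$$D(\lambda)=\inf_{q\in\mathcal Q}L(q,\lambda),\qquad H(q,\lambda)=L(q,\lambda)-D(\lambda),\qquad H_k=H(q_k,\lambda_k)\ge0.$$
The function $D$ is finite, concave and $B$-Lipschitz, and $D\ge-\log Z$ by (1). For $q\in\mathcal Q$ of finite divergence, $H(q,\cdot)$ is $2B$-Lipschitz. Also $|\lambda_{k+1}-\lambda_k|\le B\eta_k$.

Both recursions will have the following form. Let $(a_k)$ be bounded below, and let $\gamma_k>0$ with $\sum_k\gamma_k=\infty$. Suppose that for every $\varepsilon>0$ there is $c>0$ such that
$$a_{k+1}\le\max\{\varepsilon,\ a_k-c\gamma_k\}\qquad\text{for all large }k. \tag{6}$$
Then $\limsup_k a_k\le0$. Indeed, the sequence cannot stay above $\varepsilon$ forever, and once it is at most $\varepsilon$ it remains so.

**Step 1: $H_k\to0$.** Let $q_k^t$ be the interpolation of Lemma A.1 started from $(q_k,\lambda_k)$, so that $q_k^{\beta_k}=q_{k+1}$. Since $|X_t|\le C(1+|x_k|+|z_k|)$, the family $\mathcal K=\{q_k^t:k\ge0,\ 0<t\le1\}$ has uniformly integrable second moments.

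Fix $\varepsilon>0$. There is $c>0$ such that, on $\mathcal K\times\Lambda$,
$$H(q,\lambda)\ge\varepsilon/2\quad\Longrightarrow\quad I(q,\lambda)\ge8c. \tag{7}$$
Otherwise there are $(\tilde q_n,\mu_n)\in\mathcal K\times\Lambda$ with $H(\tilde q_n,\mu_n)\ge\varepsilon/2$, $I(\tilde q_n,\mu_n)\to0$ and $\mu_n\to\mu$. Replacing $\mu_n$ by $\mu$ changes $H$ and $\sqrt I$ by $O(|\mu_n-\mu|)$. Lemma A.2 and (1) then give $H(\tilde q_n,\mu)\le\mathrm{KL}(\tilde q_n\|\pi_\mu)\to0$, a contradiction.

By Lemma A.1 and the Lipschitz bound on $H$, for every $s\in[0,\beta_k]$,
$$H_{k+1}\le H(q_k^s,\lambda_k)-\frac14\int_s^{\beta_k}I(q_k^t,\lambda_k)\,dt+r_k,\qquad r_k=C\beta_k^2+2B^2\eta_k. \tag{8}$$
By (A2), $r_k\le\min\{\varepsilon/2,\,c\beta_k\}$ for large $k$. For such $k$, suppose $H_{k+1}>\varepsilon$. Then (8) shows that $H(q_k^s,\lambda_k)\ge\varepsilon/2$ for every $s$, so (7) applies throughout the step. Taking $s=0$ in (8) gives $H_{k+1}\le H_k-c\beta_k$. This is (6) with $\gamma_k=\beta_k$, and hence $H_k\to0$.

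**Step 2: the multipliers approach the maximizers of $D$.** Let $D^*=\max_\Lambda D$, let $\Lambda^*\subseteq\Lambda$ be the set of maximizers, and put $\delta_k=\operatorname{dist}(\lambda_k,\Lambda^*)$. For $\mu\ge0$,
$$(\lambda_k-\mu)^{\mathsf T}G_k=L(q_k,\lambda_k)-L(q_k,\mu)\le H_k+D(\lambda_k)-D(\mu).$$
Since $[\cdot]_+$ is nonexpansive,
$$|\lambda_{k+1}-\mu|^2\le|\lambda_k-\mu|^2-2\eta_k\Big(D(\mu)-D(\lambda_k)-H_k-\tfrac12B^2\eta_k\Big). \tag{9}$$
Take for $\mu$ the point $\mu_k\in\Lambda^*$ nearest to $\lambda_k$. If $k$ is large and $\delta_{k+1}^2>\varepsilon$, then $\delta_k^2\ge\varepsilon/2$. By compactness of $\Lambda$, this forces $D^*-D(\lambda_k)\ge c$ for some $c=c(\varepsilon)>0$. Step 1 and (9) then give $\delta_{k+1}^2\le\delta_k^2-c\eta_k$. This is (6) with $\gamma_k=\eta_k$, and hence $\delta_k\to0$.

**Step 3: the distributions converge.** The sequence $(q_k,\lambda_k)$ is relatively compact. Let $(\bar q,\bar\lambda)$ be a limit point. Steps 1 and 2 and lower semicontinuity give
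$$L(\bar q,\bar\lambda)\le D(\bar\lambda)=D^*,$$
so $\bar q$ minimizes $L(\cdot,\bar\lambda)$ on $\mathcal Q$. Its second moment is at most $R-1$, so for any $q\in\mathcal P_2$ the mixture $(1-\theta)\bar q+\theta q$ lies in $\mathcal Q$ for small $\theta>0$. By convexity, $\bar q$ minimizes $L(\cdot,\bar\lambda)$ on all of $\mathcal P_2$. Then (1) gives $\bar q=\pi_{\bar\lambda}=\exp(D^*-U_{\bar\lambda})$.

If $(\bar q',\bar\lambda')$ is another limit point and $\mu=(\bar\lambda+\bar\lambda')/2\in\Lambda$, then
$$\int\sqrt{\bar q\,\bar q'}=e^{D^*}Z(\mu)\ge e^{D^*-D(\mu)}\ge1.$$
Thus $\int(\sqrt{\bar q}-\sqrt{\bar q'})^2\le0$, and consequently
$$\bar q=\bar q',\qquad(\bar\lambda-\bar\lambda')^{\mathsf T}g\equiv0. \tag{10}$$
So $q_k$ converges in $W_2$ to a single distribution $q^*$, and $G_k\to G^*=\mathbb E_{q^*}g$.

**Step 4: the multipliers converge.** If the functions $g_i$ are linearly independent, this is immediate from (10). In general, choose a limit point $\lambda^*$ whose support $S=\{i:\lambda_i^*>0\}$ is maximal.

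Suppose that $|\lambda_k-\lambda^*|>r$ infinitely often for some $r>0$. We may take $r<\lambda_i^*$ for all $i\in S$. Choose $k_n\to\infty$ with $\lambda_{k_n}\to\lambda^*$, and let $l_n$ be the first later index with $|\lambda_{l_n}-\lambda^*|>r$. The increments tend to zero, so along a subsequence $\lambda_{l_n}\to\lambda^*+v$ with $|v|=r$.

This limit point is positive on $S$, so by maximality $v$ is supported in $S$. By (10), $v^{\mathsf T}G_k=0$ for all $k$. For large $n$, the coordinates in $S$ stay positive from $k_n$ to $l_n$, so the projection in (4) does not affect them. Therefore
$$v^{\mathsf T}(\lambda_{l_n}-\lambda_{k_n})=\sum_{k_n\le k<l_n}\eta_k\,v^{\mathsf T}G_k=0.$$
The left side tends to $r^2>0$, a contradiction. Hence $\lambda_k\to\lambda^*$.

**Step 5: the limit is a saddle point.** Since $\lambda_{k+1}\ge\lambda_k+\eta_kG_k$ and $\sum_k\eta_k=\infty$, boundedness of $(\lambda_k)$ forces $G^*\le0$. If $\lambda_i^*>0$, this inequality is eventually an equality in coordinate $i$, which forces $G_i^*=0$. Hence
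$$L(q^*,\lambda)\le\mathrm{KL}(q^*\|p)=L(q^*,\lambda^*)\qquad\text{for all }\lambda\ge0.$$
Step 3 gives $q^*=\pi_{\lambda^*}$ and the other saddle inequality. For every feasible $q$, (1) yields
$$\mathrm{KL}(q\|p)\ge L(q,\lambda^*)=\mathrm{KL}(q^*\|p)+\mathrm{KL}(q\|q^*),$$
so $q^*$ is the unique solution of (2). Finally,
$$\mathrm{KL}(q_k\|q^*)=H(q_k,\lambda^*)\le H_k+2B|\lambda_k-\lambda^*|\to0.\qquad∎$$

## Appendix B: Proofs for Section 5

### B.1 Proof of Proposition 5.1

Let $|\lambda_k|\le\rho$ and $y=x_k-\frac{\beta_k}2\nabla U_{\lambda_k}(x_k)$. By (5) and (A1), there is a constant $A$ such that, for small $\beta_k$,
$$|y|^2+(d+2)\beta_k\le(1-\theta)|x_k|^2+\theta A,\qquad\theta=a\beta_k/2\in(0,1).$$
Expanding the Gaussian fourth moment and using convexity of the square gives
$$\mathbb E\big[|x_{k+1}|^4\mid x_k\big]\le\big(|y|^2+(d+2)\beta_k\big)^2\le(1-\theta)|x_k|^4+\theta A^2.$$
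Thus $\mathbb E|x_{k+1}|^4\le\max\{\mathbb E|x_k|^4,A^2\}$. The finitely many steps with large $\beta_k$ keep the fourth moment finite, which proves (a).

For (b), put $M=\max\{\mathbb E|x_0|^4,A^2\}$, $K_0=\mathrm{KL}(q_0\|p)$ and $K^\dagger=\mathrm{KL}(q^\dagger\|p)$. Define $D$ and $H$ as in Appendix A.2, with $R\ge1+\sqrt M$ large enough that $q^\dagger\in\mathcal Q$. Then $D(0)\ge0$, and $D(\lambda)\le K^\dagger-\sigma|\lambda|$ for $\lambda\ge0$. We show by induction that
$$\mathbb E|x_k|^4\le M,\qquad H_k\le1+K_0,\qquad|\lambda_k|\le\rho.$$
These bounds hold at $k=0$, and the first propagates by the estimate above.

For the second, let $\mathcal K$ consist of all interpolations $q^t$, $0<t\le1$, started from a law with fourth moment at most $M$ and a multiplier in $\Lambda$. This family has bounded fourth moments, so (7) holds for $\varepsilon=1$ with a constant $c$ independent of the step sizes. If the threshold is small, then $r_k\le\min\{\frac12,c\beta_k\}$ for all $k$, and Step 1 gives $H_{k+1}\le\max\{1,H_k\}$.

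For the third, reduce the threshold so that $B\eta_k\le1$ and $B^2\eta_k\le2$. If $|\lambda_k|\le\rho-1$, then $|\lambda_{k+1}|\le\rho$. Otherwise the bracket in (9) with $\mu=0$ is at least $\sigma(\rho-1)-K^\dagger-K_0-2\ge0$, so $|\lambda_{k+1}|\le|\lambda_k|$. ∎

### B.2 Proof of Proposition 5.2

By a countable union, it suffices to fix integers $R,\rho$ and work on the event that the iteration is stable with these bounds. Then $D$ and the compact convex set $\Lambda^*$ are deterministic, and $\mu_k$ is $\mathcal F_k$-measurable. By independence, $q_{k+1}$ is still obtained from $q_k$ by a Langevin step with multiplier $\lambda_k$.

The series
$$\sum_k\eta_k\xi_k,\qquad\sum_k\eta_k\big(|\xi_k|-\mathbb E[|\xi_k|\mid\mathcal F_k]\big),\qquad\sum_k\eta_k\mathbf 1_{\{\lambda_k\in\Lambda\}}(\lambda_k-\mu_k)^{\mathsf T}\xi_k$$
are $L^2$-bounded martingales and so converge almost surely. The series $\sum_k\eta_k^2|\xi_k|^2$ has finite mean, so it also converges almost surely. Fix an outcome for which all four converge. In particular, $\lambda_{k+1}-\lambda_k\to0$.

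Steps 1 and 2 now give $a_{k+1}\le\max\{\varepsilon,\ a_k-c\gamma_k+\omega_k\}$ for large $k$, where $\sum_k\omega_k$ converges:

- In Step 1, take $r_k=C\beta_k^2+2B(B+\nu)\eta_k$ and $\omega_k=2B\eta_k\big(|\xi_k|-\mathbb E[|\xi_k|\mid\mathcal F_k]\big)$.
- In Step 2, take $\omega_k=2\eta_k(\lambda_k-\mu_k)^{\mathsf T}\xi_k+\eta_k^2|G_k+\xi_k|^2$.

The sequence $a_k+\sum_{j\ge k}\omega_j$ satisfies (6) with $2\varepsilon$ in place of $\varepsilon$. Hence $H_k\to0$ and $\delta_k\to0$ as before. Step 3 is unchanged. In Steps 4 and 5, the sums of increments acquire only tail segments of the convergent series $\sum_k\eta_k\xi_k$, and these tend to zero. ∎
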